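\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Proj}{\mathrm{Proj}}

\begin{document}

\title{\textbf{A Short Proof of the Tracking Error Bound for Adaptive Control with Gain Scheduled Reference Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Firstly, a short self-contained proof is given for the tracking error bound of Pakmehr and Yucelen. The hypotheses are theirs: a common Lyapunov matrix, exact matching, zero initial error, and ideal gains that move at a bounded rate inside the projection set. The proof halves the term caused by this motion, and the resulting coefficient is shown to be optimal. It gives the bound derived in their argument for every adaptation gain $\Gamma$. It gives their printed bound, which carries an extra factor $\|\Gamma^{-1}\|$, whenever $\|\Gamma^{-1}\|\ge 1/2$. For every smaller value the printed bound is shown to be false. Secondly, boundedness under rectangular input saturation is proved without a case analysis, after a sign in the adaptive law is corrected and the smallness condition on the gain error and the command is replaced. Thirdly, ultimate boundedness of the decentralized scheme is deduced under a small gain condition on the interconnections.

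\section{Mathematical Preliminaries}

Norms are Euclidean or induced Euclidean, and $s_+=\max\{s,0\}$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\subsection{Projection Operator}

The operator and its two properties are standard \cite{PP,IS,LGA}. Its description through a multiplier is noted in \cite{LGA}. Writing the multiplier with positive parts removes the usual case distinctions.

\begin{deff}\label{def:proj}
Let $f$ be convex and continuously differentiable, with $\{f\le0\}$ nonempty and $\{f\le1\}$ compact. Let $\Gamma=\Gamma^\T>0$. With $g=\nabla f(\theta)$ and $s=g^\T\Gamma y$, set
\begin{equation}
\Proj_\Gamma(\theta,y)=\Gamma(y-\sigma g),\qquad
\sigma=\frac{f(\theta)_+\,s_+}{g^\T\Gamma g}.
\end{equation}
If $g=0$, then $\theta$ minimizes $f$, so $f(\theta)\le0$, and $\sigma$ is taken to be $0$. Matrices are projected column by column, with one function $f_j$ per column.
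\end{deff}

This is Definition 3 of \cite{PY}, where
$f(\theta)=(\|\theta\|^2-\theta_{\max}^2)/(\epsilon_\theta\theta_{\max}^2)$.

\begin{lem}\label{lem:proj}
If $\dot\theta=\Proj_\Gamma(\theta,y)$ and $f(\theta(0))\le1$, then $f(\theta(t))\le1$ for all $t\ge0$, and
\begin{equation}\label{eq:proj}
(\theta-\theta^*)^\T\Gamma^{-1}\dot\theta\le(\theta-\theta^*)^\T y
\qquad\text{whenever } f(\theta^*)\le0 .
\end{equation}
\end{lem}

\begin{proof}
The derivative of $f(\theta)$ is $s-f(\theta)_+s_+$, which is nonpositive when $f(\theta)\ge1$. The right side of \eqref{eq:proj} minus the left side is
$\sigma g^\T(\theta-\theta^*)\ge\sigma\,(f(\theta)-f(\theta^*))\ge0$, by convexity.
\end{proof}

\subsection{Rectangular Saturation Function}

This subsection is needed only in Part II. Let $R_s(v)$ clip each entry $v_i$ to $[-v_{i,\max},v_{i,\max}]$, and let $v_{\min}=\min_i v_{i,\max}>0$.

\begin{lem}\label{lem:sat}
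For all $v$ and $v^*$, \ $\|R_s(v)-v^*\|\le\|v-v^*\|+(\|v^*\|-v_{\min})_+$.
\end{lem}

\begin{proof}
Clipping gives $\|R_s(v)-R_s(v^*)\|\le\|v-v^*\|$. Also, $\|R_s(v^*)-v^*\|$ is the distance from $v^*$ to a box that contains the ball of radius $v_{\min}$ about the origin.
\end{proof}

\section{Linear Parameter Dependent Reference Model}

As in \cite{PY}, the plant and the reference model are
\begin{equation}\label{eq:plant}
\dot x=A(\alpha)x+Bv+B_rr,\qquad \dot x_m=A_m(\alpha)x_m+B_rr,
\end{equation}
with scheduling variable $\alpha(t)\in\Omega$, input $v(t)\in\mathbb R^m$, and command $\|r(t)\|\le r_{\max}$. In that work $x=(x^p,u,x^c)\in\mathbb R^{n+2m}$ and
\begin{equation}\label{eq:block}
A=\begin{bmatrix}A^p&B^p&0\\0&-\eta_cI&0\\I&0&-\epsilon_cI\end{bmatrix},\qquad
B=\begin{bmatrix}0\\\eta_cI\\0\end{bmatrix},\qquad
B_r=\begin{bmatrix}0\\0\\-I\end{bmatrix}.
\end{equation}
The upper bounds below do not use this block structure. The counterexamples respect it.

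\subsection{Stability of the Reference Model}

\begin{ass}\label{a1}
There are symmetric $P,Q>0$ with $PA_m(\alpha)+A_m^\T(\alpha)P\le-Q$ for all $\alpha\in\Omega$.
\end{ass}

Put
\[
q=\lambda_{\min}(Q),\qquad \mu=q/\lambda_{\max}(P),\qquad
\rho=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)} .
\]
If $\dot\chi=A_m\chi+\omega$, then $\chi^\T P\chi$ decreases whenever $\|\chi\|>2\|P\|\|\omega\|/q$. Hence
\begin{equation}\label{eq:bibs}
\|\chi(t)\|\le\rho\max\Big\{\|\chi(0)\|,\ \frac{2\|P\|}{q}\sup_{\tau\le t}\|\omega(\tau)\|\Big\}.
\end{equation}
In particular, $x_m$ is bounded.

\section{Error Bounds with Gain Scheduled Reference Models - Part I: Basic Approach}

\subsection{Introduction}

The main result of Pakmehr and Yucelen \cite[Theorem 2]{PY} is a uniform bound on the tracking error that does not depend on the size of the command. Their constrained and decentralized designs reuse the calculation behind it.

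Their proof follows the pattern of Cao and Hovakimyan \cite[Lemma 7]{CH}; see also \cite[Lemma 5.1.2]{HC}. It adds the squared gain error to $e^\T Pe$, applies three lemmas on the projection operator, and shows that the sum cannot cross a certain level. The shortest variant we know replaces the last step by a linear differential inequality. It appears, for related systems, in the proofs of Theorem 1 of \cite{GALB} and Theorem 1 of \cite{RO}. Rodrigues and Oliveira \cite{RO} also show that, for relative degree one, the order of their bound in the adaptation gain is attained.

This section contributes a proof of a few lines that relies only on Lemma \ref{lem:proj}. It keeps the classical cancellation between the error equation and the adaptive law, and it ends with a differential inequality as in \cite{GALB,RO}. The change is that the square of the ideal gain is left out of the storage function, since it plays no part in the cancellation. This device is borrowed from Zinkevich's analysis of dynamic regret in online gradient descent \cite{Z}; the analogy between the two fields is surveyed in \cite{GGABL}.

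Compared with \cite{PY}, the case distinctions, the trace calculations and the level set argument disappear. Compared with the differential inequality variant, the saving in length is modest. It lies in the treatment of the projection and in one term that no longer has to be estimated. Removing that term, however, is what extends the theorem to all values of $\|\Gamma^{-1}\|$ for which it is true.

Subsection \ref{sec:main} contains the proof. Subsection \ref{sec:ex} shows that the range cannot be enlarged, and is not needed for the proof.

\subsection{Model Reference Adaptive Control}\label{sec:main}

\subsubsection{Problem Formulation}

A subscript $j=1,\dots,m$ denotes a column. Each $f_j$ is as in Definition \ref{def:proj}, and $\Theta_j=\{f_j\le1\}$.

\begin{ass}\label{a2}
There is a gain $K^*(\alpha)$ with $A_m(\alpha)=A(\alpha)+BK^{*\T}(\alpha)$ for all $\alpha\in\Omega$.
\end{ass}

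\begin{ass}\label{a3}
The function $K^*(t)=K^*(\alpha(t))$ is continuously differentiable, with $f_j(K_j^*)\le0$ and $\|\dot K_j^*\|\le d_j$. The initial estimate satisfies $\hat K_j(0)\in\Theta_j$.
\end{ass}

Define
\begin{equation}
\gamma=\|\Gamma^{-1}\|,\qquad M_j=\max_{\theta\in\Theta_j}\|\theta\|,\qquad
C=\gamma\sum_jM_j^2,\qquad D=\gamma\sum_jM_jd_j .
\end{equation}

\begin{rmk}
In \cite{PY} the relation between the parameter set and the projection is left implicit. Inequality (54) of that paper uses $M_j$ as a bound for both $\|K_j^*\|$ and $\|\hat K_j\|$. The choice of $\Theta_j$ above provides this, and no other property of $M_j$ enters the proof below.
\end{rmk}

\subsubsection{Adaptive Control}

Let $e=x-x_m$ and $\tilde K=\hat K-K^*$. The controller of \cite{PY} is
\begin{equation}\label{eq:law}
v=\hat K^\T x,\qquad \dot{\hat K}_j=\Proj_\Gamma(\hat K_j,Y_j),\qquad Y=-xe^\T PB ,
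\end{equation}
and it leads to
\begin{equation}\label{eq:err}
\dot e=A_m(\alpha)e+B\tilde K^\T x .
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, the function $E=e^\T Pe$ satisfies
\begin{equation}\label{eq:main}
E(t)\le \exp(-\mu t)E(0)+4C+2D/\mu
\end{equation}
along every solution of \eqref{eq:plant} and \eqref{eq:law}. In particular, if $e(0)=0$, then
\begin{equation}\label{eq:main0}
\|e\|_{L_\infty}^2\le\frac{\|\Gamma^{-1}\|}{\lambda_{\min}(P)}
\Big(4\sum_jM_j^2+2\,\frac{\lambda_{\max}(P)}{\lambda_{\min}(Q)}\sum_jM_jd_j\Big).
\end{equation}
\end{thm}

\begin{proof}
Let $H=\sum_j\hat K_j^\T\Gamma^{-1}(\hat K_j-2K_j^*)$. By Lemma \ref{lem:proj}, $\|\hat K_j\|\le M_j$, so $H\le3C$. Completing the square gives $H\ge-C$. From \eqref{eq:err} and \eqref{eq:proj}, respectively,
\begin{align}
\dot E&\le-\mu E-2\sum_j\tilde K_j^\T Y_j,\label{eq:E}\\
\dot H&=2\sum_j\tilde K_j^\T\Gamma^{-1}\dot{\hat K}_j-2\sum_j\hat K_j^\T\Gamma^{-1}\dot K_j^*
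\ \le\ 2\sum_j\tilde K_j^\T Y_j+2D.\label{eq:H}
\end{align}
Hence $U=E+H-3C-2D/\mu$ obeys $\dot U\le-\mu E+2D\le-\mu U$, and
\[
E(t)-4C-2D/\mu\le U(t)\le\exp(-\mu t)U(0)\le\exp(-\mu t)E(0).\qedhere
\]
\end{proof}

Since $x_m$ is bounded, so are $x$, $\hat K$ and $v$, and no solution escapes in finite time.

\begin{rmk}\label{rmk:compare}
For $e(0)=0$, consider the bounds
\begin{equation}\label{eq:kappa}
\lambda_{\min}(P)\,\|e\|_{L_\infty}^2\le4C+\kappa D/\mu .
\end{equation}
Theorem \ref{thm:main} gives $\kappa=2$. The argument of \cite{PY} gives $\kappa=4$; see (54)--(56) there. The statement printed as (48)--(49) of \cite{PY} has $\kappa=4\gamma$, because $\|\Gamma^{-1}\|$ occurs both inside and outside its constant $k_m$. Thus Theorem \ref{thm:main} implies the derived bound for every $\Gamma$, and the printed bound for $\gamma\ge1/2$. The coefficient $4$ reaches the printed bound only for $\gamma\ge1$.
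\end{rmk}

\begin{rmk}\label{rmk:general}
The plant enters the proof only through \eqref{eq:E}, and the signals $Y_j$ are otherwise arbitrary. Each column may have its own dimension and gain $\Gamma_j$, with $C=\sum_j\|\Gamma_j^{-1}\|M_j^2$ and $D=\sum_j\|\Gamma_j^{-1}\|M_jd_j$. If a constant $w\ge0$ is added to the right side of \eqref{eq:E}, the same lines give \eqref{eq:main} with $2D+w$ in place of $2D$.
\end{rmk}

\subsection{Rotating Gain Example}\label{sec:ex}

\begin{prop}\label{prop:sharp}
Let $\gamma>0$ and $0\le\kappa<2$. There is a system of the form \eqref{eq:block} that satisfies Assumptions \ref{a1}--\ref{a3}, with $\Gamma=\gamma^{-1}I$ and $e(0)=0$, for which \eqref{eq:kappa} fails. As in \cite{PY}, $A_m$ is bounded, $K^*$ acts only on $x^c$, and $\alpha=\|x^p\|$.
\end{prop}

\begin{proof}
Take $n=m=2$, $A^p=-2I$, $B^p=0$, $\eta_c=1$, $\epsilon_c=2$ and $P=I$. Fix $0<\delta\le1$ and $h>0$. Use the ball projection with $\theta_{\max}=\epsilon_\theta=\delta$, so that $M_j=\delta\sqrt{1+\delta}$. Put
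\[
p=(\cos\phi,\sin\phi),\qquad p^\perp=(-\sin\phi,\cos\phi),\qquad
\dot\phi=\frac{h^2}{\gamma}(1-\exp(-t)),\quad\phi(0)=0 .
\]
For the moment, schedule by time, with $K_1^*=(0,0,\delta p^\perp)$ and $K_2^*=0$. Then $d_1=\delta h^2/\gamma$ and $d_2=0$. One may take $Q=(2-\delta^2)I$, because
\begin{align*}
2x^\T A_mx&\le-4\|x^p\|^2-2\|u\|^2-4\|x^c\|^2+2\|x^p\|\|x^c\|+2\delta\|u\|\|x^c\|\\
&\le-(2-\delta^2)\|x\|^2 .
\end{align*}
Consider the functions
\[
x=(0,0,hp^\perp),\qquad \hat K_1=(0,0,\delta p),\qquad\hat K_2=0,\qquad
e=-\delta h(1-\exp(-t))B_1 .
\]
They give $v=0$, so the plant equation holds for the bounded command $r=-\dot x^c-2x^c$. Equation \eqref{eq:err} holds because $A_mB_1=-B_1$ and $B\tilde K^\T x=-\delta hB_1$. The projection is inactive, $Y_2=0$, and $\Gamma Y_1=(0,0,\delta\dot\phi\,p^\perp)=\dot{\hat K}_1$. So these functions solve the closed loop, and $\|e(t)\|^2\to\delta^2h^2$. The right side of \eqref{eq:kappa} is
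\[
8\gamma\delta^2(1+\delta)+\frac{\kappa\sqrt{1+\delta}}{2-\delta^2}\,\delta^2h^2 .
\]
Choosing $\delta$ small and then $h$ large violates \eqref{eq:kappa} at some finite time.

To obtain $\alpha=\|x^p\|$, change $x^p(0)$ to $(\beta,0)$ with $\beta>0$, keeping $r$, $\hat K(0)$ and $e(0)=0$. Then $\alpha=\beta\exp(-2t)$ whatever the control, so the same $K^*(t)$ is a function of $\alpha\in\Omega=(0,\beta]$. The differential equations are unchanged and locally Lipschitz in the state. By continuous dependence on initial data, the violation persists for small $\beta$.
\end{proof}

For instance, take $\delta=h=1$ and $\Gamma=100I$, the gain used in the first simulation of \cite{PY}. The explicit solution has $\|e\|_{L_\infty}^2=1$, while the printed bound on this quantity is $0.16+0.04\sqrt2<0.22$.

\subsection{Conclusions}

Under Assumptions \ref{a1}--\ref{a3}, the error bound was obtained by adding \eqref{eq:E} and \eqref{eq:H}. The least valid coefficient in \eqref{eq:kappa} is $2$. Consequently, the printed form of \cite[Theorem 2]{PY} holds for all admissible systems with a given value of $\|\Gamma^{-1}\|$ exactly when that value is at least $1/2$.

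\section{Error Bounds with Gain Scheduled Reference Models - Part II: Constrained Control Inputs}

\subsection{Introduction}

The augmented error and the invariant ellipsoid used here are due to K\'arason and Annaswamy \cite{KA}. Proofs in this line of work, including \cite[Theorem 4]{PY} and \cite{GABL}, treat the saturated and unsaturated regimes separately. The proof in \cite{PY} has further sub-cases and decomposes the saturated input by direction. This section replaces those steps by Lemma \ref{lem:sat}. Its result is a corrected version of Theorems 3 and 4 of \cite{PY}, and the differences are listed after the proof.

\subsection{Stability Analysis}

Let the plant receive $R_s(v)$, where $v=\hat K^\T x$, and put $\Delta v=v-R_s(v)$. Define $\dot e_\Delta=A_me_\Delta-K_\Delta\Delta v$ with $e_\Delta(0)=0$. Then $e_v=e-e_\Delta$ satisfies
\begin{equation}\label{eq:ev}
\dot e_v=A_me_v+B\tilde K^\T x+(K_\Delta-B)\Delta v .
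\end{equation}
The adaptive laws are
\begin{equation}\label{eq:law2}
\dot{\hat K}=\Proj_\Gamma(\hat K,-xe_v^\T PB),\qquad
\dot K_\Delta^\T=\Proj_{\Gamma_\Delta}(K_\Delta^\T,-\Delta v\,e_v^\T P).
\end{equation}
Let $f_{\Delta,i}$ be the functions defining the second projection. Suppose that the $i$th columns of $B^\T$ and $K_\Delta^\T(0)$ lie in $\{f_{\Delta,i}\le0\}$ and $\{f_{\Delta,i}\le1\}$, respectively. Set
\begin{gather*}
C_\Delta=\|\Gamma_\Delta^{-1}\|\sum_i\max_{f_{\Delta,i}(\theta)\le1}\|\theta\|^2,\qquad
z=\|P[B,B_r]\|,\\
a=\sup_t\|K^*(t)\|,\qquad x_{\max}=\frac{zv_{\min}}{|q-2za|}\in(0,\infty].
\end{gather*}

\begin{thm}\label{thm:sat}
For this closed loop, let Assumptions \ref{a1}--\ref{a3} hold and let $e(0)=0$.
\begin{enumerate}
\item[(a)] One has $e_v^\T Pe_v\le4(C+C_\Delta)+2D/\mu$, and
$\|e(t)\|\le\|e_v(t)\|+c\sup_{\tau\le t}\|\Delta v(\tau)\|$ for a constant $c$.
\item[(b)] Suppose that $\|\tilde K(t)\|\le\vartheta$ for all $t$, and that a finite $X\le x_{\max}$ satisfies
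\begin{equation}\label{eq:small}
\|x(0)\|<X/\rho,\qquad 2z(\vartheta X+r_{\max})<\min\{qX/\rho,\ zv_{\min}\}.
\end{equation}
Then $\|x(t)\|<X$ for all $t\ge0$.
\item[(c)] If the open-loop matrices $A(\alpha)$ satisfy Assumption \ref{a1} with some pair $P_A,Q_A$, then $x$ is bounded for every $x(0)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Treat the columns of $K_\Delta^\T$ as further estimates, whose ideal values are the constant columns of $B^\T$. By \eqref{eq:ev} and \eqref{eq:law2}, $E=e_v^\T Pe_v$ satisfies \eqref{eq:E}, so Remark \ref{rmk:general} applies. Since $K_\Delta$ is bounded, \eqref{eq:bibs} gives the required bound on $e_\Delta$.

(b) Write $\dot x=A_mx+B(R_s(v)-K^{*\T}x)+B_rr$ and $s=\|x\|$. Lemma \ref{lem:sat} gives
\begin{align*}
\frac{d}{dt}\,x^\T Px&\le s\big[-qs+2z\big(\vartheta s+(as-v_{\min})_++r_{\max}\big)\big]\\
&=s\big[2z(\vartheta s+r_{\max})-\min\{qs,\ 2zv_{\min}-(2za-q)s\}\big].
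\end{align*}
For $X/\rho\le s\le X$ one has $(2za-q)s\le zv_{\min}$, so this is negative by \eqref{eq:small}. The ellipsoid $x^\T Px=\lambda_{\min}(P)X^2$ lies in that shell, and $x(0)$ is strictly inside it. Hence $x$ never reaches it.

(c) Apply \eqref{eq:bibs} to $A$, with the bounded input $BR_s(v)+B_rr$.
\end{proof}

\begin{rmk}
The number $\vartheta$ can be fixed in advance. Lemma \ref{lem:proj} allows $\vartheta^2=\sum_j(\mathrm{diam}\,\Theta_j)^2$. For constant $K^*$ one may take $\vartheta^2=\|\Gamma\|V(0)$, where
\[
V=e_v^\T Pe_v+\mathrm{trace}(\tilde K^\T\Gamma^{-1}\tilde K)
+\mathrm{trace}\big((K_\Delta-B)\Gamma_\Delta^{-1}(K_\Delta-B)^\T\big).
\]
Indeed, $V$ then differs from $E+H$ by a constant and does not increase.
\end{rmk}

\begin{rmk}
In \cite{PY} the signal $\Delta v\,e_v^\T P$ in \eqref{eq:law2} has the opposite sign, for which the cross terms do not cancel. The terms $C_\Delta$ and $\|e_v(t)\|$ of part (a) are absent there. Part (b) is stated there with $X=x_{\max}$ and, in place of the second condition in \eqref{eq:small}, with
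\begin{equation}\label{eq:old}
\sqrt{\gamma_{\max}V(0)}<Z_{\max}:=\frac{q-2z\rho(v_0+r_{\max})/x_{\max}}{z(3\rho/x_{\max}+3n_0+2)} .
\end{equation}
Here $\gamma_{\max}=\max\{\gamma,\|\Gamma_\Delta^{-1}\|\}$ and $v_0^2=\sum_iv_{i,\max}^2$. Also, $n_0$ is the least natural number with $a\le n_0\Theta_{\max}$, where $\Theta_{\max}=\sup_t\max\{\|\tilde K\|,\|K_\Delta-B\|\}$.

Condition \eqref{eq:old} is not sufficient. Take $n=m=1$, $P=I$, $Q=0.3I$, $r_{\max}=0$, ball projections of large radius, and
\begin{gather*}
A^p=-50.15,\quad B^p=20,\quad\eta_c=2.15,\quad\epsilon_c=0.155,\\
\eta_cK^*=(0,0,-0.2),\quad\eta_cv_{1,\max}=0.1,\quad\hat K(0)=(0,0,1).
\end{gather*}
Then $A_m+A_m^\T=-Q-\zeta\zeta^\T$ with $\zeta=(10,-2,-0.1)$, and $x_{\max}=\rho=n_0=1$. The numerator of $Z_{\max}$ is $0.1$, so \eqref{eq:old} holds for large adaptation gains. At $x(0)=(2,9,6)/11$, however, $\frac{d}{dt}\|x\|^2=3.14/121>0$. Solutions starting just inside the unit ball near this point therefore leave it, for either sign in the adaptive law.
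\end{rmk}

\subsection{Conclusions}

With the laws \eqref{eq:law2}, the bound on the augmented error followed from Part I. Under condition \eqref{eq:small}, a single inequality bounded the state in all saturation regimes.

\section{Error Bounds with Gain Scheduled Reference Models - Part III: Decentralized Approach}

\subsection{Introduction}

Theorem 5 of \cite{PY} concerns $N$ coupled single-input subsystems. Its proof needs a comparison matrix $\Pi$ to be positive definite, and asserts that the $Q_k$ can be chosen to achieve this. Here that positivity is kept as a hypothesis. The coupling is estimated as in \cite{PY}, and Part I then supplies an explicit ultimate bound.

\subsection{Decentralized Adaptive Control}

Let subsystem $k$ have the form \eqref{eq:plant}, with input vector $b_k$, and let its plant equation contain an added term $h_k$ with $\|h_k\|\le\sum_{l\ne k}c_{kl}\|x_l\|$, where $c_{kl}\ge0$. Let it satisfy Assumptions \ref{a1}--\ref{a3} with data $P_k,Q_k,M_k,d_k$. It uses \eqref{eq:law} with gain $\Gamma_k$ and $Y_k=-x_ke_k^\T P_kb_k$. Define
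\[
\Pi_{kk}=\lambda_{\min}(Q_k),\quad \Pi_{kl}=-2\|P_k\|c_{kl}\ \ (l\ne k),\quad
\xi_k=2\|P_k\|\sup_t\sum_{l\ne k}c_{kl}\|x_{m,l}(t)\| .
\]
Each $\xi_k$ is finite by \eqref{eq:bibs}.

\begin{thm}
For this interconnection, suppose that $\nu=\frac12\lambda_{\min}(\Pi+\Pi^\T)>0$. Put $\bar\mu=\nu/(2\max_k\|P_k\|)$ and $w=\|\xi\|^2/(2\nu)$, and take $C,D$ as in Remark \ref{rmk:general}. Then $E=\sum_ke_k^\T P_ke_k$ satisfies
\[
E(t)\le\exp(-\bar\mu t)E(0)+4C+(2D+w)/\bar\mu .
\]
\end{thm}

\begin{proof}
Let $\bar e=(\|e_1\|,\dots,\|e_N\|)$. Since $\|x_l\|\le\|e_l\|+\|x_{m,l}\|$,
\[
\dot E+2\sum_k\tilde K_k^\T Y_k\le-\bar e^\T\Pi\bar e+\xi^\T\bar e
\le-\frac{\nu}{2}\|\bar e\|^2+w\le-\bar\mu E+w .
\]
Now apply Remark \ref{rmk:general}.
\end{proof}

\subsection{Conclusions}

When $\Pi+\Pi^\T>0$, uniform ultimate boundedness of all subsystem errors followed from the calculation of Part I, with an explicit rate and bound.

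\end{document}
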